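# Remember or Reorder: A Tight Trade-off for Stacked Parallelism under Random Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARe masks failures in data-parallel training by storing each of $N$ shard types on $r$ of $N$ groups. Its controller keeps the all-reduce stack short in two ways: it remembers earlier decisions, and it moves work between healthy groups. We ask how much of either is needed. We assume that groups fail in uniformly random order, that each type has one supplier at a time, and that $r=\Theta(\log N)$ with $N\to\infty$. Consider any placement in which two types share at most one host, such as SPARe's. For fixed $0<\theta<1$, holding the stack at $\theta\sqrt r$ until the first wipe-out costs $N^{1-\theta^2+o(1)}$, counted as bits of memory plus moves of work off healthy groups. Either resource can pay the whole cost, and for $\theta>1$ neither is needed. The lower bound holds for every placement, including full replication. We also show that, with unrestricted memory and no moves off healthy groups, $c+1$ stacks last until wipe-out or essentially until the capacity limit of $c$ stacks.

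## 1. Introduction

Global restarts are a leading cost of training on very large clusters. Lee et al. (2026) avoid most of them with SPARe, which replicates data shards across groups and synchronizes gradients once every shard type has been computed. Their recommended redundancy is $r\approx\log_2N$, yet each group computes only two or three of its $r$ shards per step.

This saving depends on a reordering controller, which stores the stack order of every group and repairs it by matching and min-cost flow. The stored orders must stay consistent across a failing cluster, and each repair can make a healthy group abandon a shard it was serving. The SPARe analysis does not determine how much memory or movement is necessary.

One extreme case is understood. A rule that uses neither resource sends each item to the first live server on a fixed list (Karger et al., 1997). With comparable numbers of items and servers, the best such lists have maximum load of order $\sqrt{\log N}$ (Aspnes, Safra and Yin, 2008). That lower bound concerns rules that never disturb a healthy server and remember nothing. It leaves open whether a few moves or a few bits could bring the load down to a constant.

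We show that they cannot, and we find the exact exponent of the trade-off. In the model of Sec. 2, our contributions are:

- **A lower bound for all controllers.** Let $\ell=O(\sqrt{\log N})$. Holding stack depth $\ell$ while a fixed fraction $x$ of the groups fails requires $N^{1-o(1)}x^{\ell^2}$ bits or moves, whenever this quantity is polynomially large. This holds on any placement (Thm. 4.1).
- **Two matching controllers.** On SPARe's placement with $r=\Theta(\log N)$, a memoryless controller attains the exponent in moves, and a controller that makes no moves attains it in bits (Thm. 4.2). The cost vanishes at depth $(1+o(1))\sqrt r$, which also gives the leading constant for fixed lists.
- **Near-optimal depth without reordering.** In the same regime, with unrestricted memory, reassigning only the shards of failed groups loses essentially one stack against the capacity bound (Thm. 4.4).

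## 2. Background

### 2.1 Shard Placement

There are $N$ groups and $N$ shard types. Type $i$ is stored on a host set $H_i\subseteq[N]$. A placement is **linear** if every type has $r$ hosts, every group hosts $r$ types, and $|H_i\cap H_j|\le1$ for $i\ne j$. SPARe's Golomb-ruler placement is linear (Lee et al., 2026, App. B.1).

### 2.2 Failures and Wipe-out

Groups fail permanently in uniformly random order. We generate this order from independent uniform failure times in $[0,1]$, and write $D_s$ for the set failed by time $s$. The first **wipe-out** occurs at the time $\tau^\star$ when some $H_i$ has failed entirely.

The **logarithmic regime** is $N\to\infty$ with $N^{-1/r}\to x\in(0,1)$. SPARe's recommended redundancy gives $x=1/2$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

Put $x_\pm=(r^{\pm3}/N)^{1/r}$, so that $x_\pm\to x$. On a linear placement,

$$x_-<\tau^\star\le x_+\quad\text{w.h.p.}\tag{1}$$

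Indeed, a union bound gives $\Pr(\tau^\star\le x_-)\le r^{-3}$. There are at least $N/r^2$ pairwise disjoint host sets, so $\Pr(\tau^\star>x_+)\le e^{-r}$.

### 2.3 Controllers: Memory and Evictions

A **schedule** gives each type one live host, its **supplier**, as the matching in SPARe's controller does. The **depth** is the largest number of types supplied by one group. It is the all-reduce stack when groups compute their assigned types first.

A **controller** chooses a new schedule after each failure. Types supplied by the failed group are **orphans**, and moving them is free. We charge for two resources.

- An **eviction** moves a type away from a supplier that is still alive.
- A controller uses **$B$ bits** if its schedule is always a function of the current failed set, a $B$-bit string, and a random seed independent of the failures.

The string may be updated in any way. The failed set, precomputed tables and computation are all free.

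## 3. Controllers with Little Memory or Little Reordering

The question we address is:

> *To keep the all-reduce stack at depth $\ell$, how much must a controller remember, and how much must it reorder?*

Sec. 3.1 gives the ideas behind our controllers, and Sec. 3.2 specifies them.

### 3.1 Key Ideas

Give each type an ordered list of its hosts. A type **reaches** group $w$ once all groups before $w$ on its list have failed. On a linear placement, different types reach $w$ independently.

- **Keep early list positions apart from later ones.** Ordinary groups receive fewer than $\ell$ early positions each, which cannot overload them. The next positions go to a small reserve of groups.
- **Make overload expensive.** To overload a reserve group, about $\ell$ types must each lose about $\ell$ hosts. This has probability roughly $x^{\ell^2}$.
- **Pay only for overloads.** The affected types enter an overflow pool. The pool can be stored, which costs memory, or recomputed from the failed set, which costs evictions.

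### 3.2 Algorithm Flow

Fix a small $\beta>0$ and a large constant $C$. A **tiered list** starts with $\lfloor(1-5\beta)\ell\rfloor$ ordinary hosts, called its *front*. It continues with all reserve hosts of the type and ends with the remaining hosts. Lemma B.3 chooses the reserve and the fronts.

A group, live or failed, is **crowded** if more than $(1-\beta)\ell$ types reach it. A type is **flagged** if it reaches a crowded group. Further failures never remove a flag.

A **pool placement** sends a type to a uniformly random *available* host, meaning a live host with fewer than $C$ pool types. If none is available, the type goes to its first live host.

**Recompute** uses no memory. Its seed fixes an independent random order of each $H_i$. After every failure it simulates pool placements of all $N$ types from scratch, in index order, each taking the first available host in its random order. Flagged types follow the simulation. The others use the first live host on their tiered list.

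**Record** makes no evictions. Each type starts at the head of its tiered list. An orphan moves to the next live host on that list, unless this would put more than $(1-\beta)\ell$ non-pool types there. In that case it joins the pool permanently, and receives a pool placement now and whenever it is orphaned again. The controller stores only the pool types and their suppliers.

Our third controller stores its whole schedule and uses no lists.

**Algorithm 1: Sticky($c$)**

```
give each group c regular slots and one emergency slot
fill one regular slot per group using a perfect matching
on each failure, for each orphan in turn:
    if some live host has a free regular slot:
        take a regular slot at a uniformly random such host
    else if some live host has a free emergency slot:
        take it
    else:
        drop the type
```

The initial matching exists because the type–group incidence graph is regular and bipartite.

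## 4. Theoretical Analysis

This section answers three questions:

- What must every controller pay for depth $\ell$?
- Can either resource pay the whole cost?
- How small can the depth be without evictions?

### 4.1 The Trade-off between Depth, Memory and Evictions

**Theorem 4.1 (Remember or Reorder).** *Fix $x\in(0,1)$ and $\xi>0$. Let $z=z_N\to x$, let $\ell=O(\sqrt{\log N})$ be a positive integer, and suppose that*

$$K:=\boxed{N^{1-\xi}\,x^{\ell^2}}\ \ge1 .$$

*Take any placement and any controller with at most $K$ bits. For large $N$, the probability that it maintains depth at most $\ell$ through time $z$ while evicting at most $K$ distinct types is less than $e^{-K}$.*

*Proof outline.* We fix the memory contents at three times. Most assignments made at the first time can then be read from the failed set at the second, although that set is only weakly correlated with the first. Hypercontractivity forces these assignments to have low entropy. Repeating the argument $\ell+1$ times extracts fixed lists that the controller approximately follows. These lists overload groups about $Nx^{\ell^2}$ times, and too few of the overloads can be avoided without an eviction. The full proof is in App. B.2.

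**Theorem 4.2 (Either Resource Suffices).** *Take a linear placement in the logarithmic regime. Fix $\theta,\xi>0$ and let $\ell=\lfloor\theta\sqrt r\rfloor$. For suitable constants $\beta$ and $C$, each of the following holds w.h.p. at all times before the first wipe-out.*

1. *Recompute has depth at most $\ell$ and makes at most $N^{1-\theta^2+\xi}$ evictions in total.*
2. *Record has depth at most $\ell$ and stores at most $N^{1-\theta^2+\xi}$ bits.*
3. *If $\theta>1$, the tiered lists alone have depth at most $\ell$.*

*Proof outline.* About $N^{1-\theta^2}$ types are ever flagged. Each costs Recompute at most $2r$ evictions and costs Record $O(\log N)$ bits. The pool adds only a constant to the depth. The full proof is in App. B.3.

Let $\mathrm{cost}(\ell)$ be the least $B+M$ such that some $B$-bit controller, with probability at least $1/2$, maintains depth at most $\ell$ until wipe-out using at most $M$ evictions.

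**Corollary 4.3 (Cost of a Short Stack).** *For a linear placement in the logarithmic regime and fixed $0<\theta<1$,*

$$\mathrm{cost}\big(\lfloor\theta\sqrt r\rfloor\big)=\boxed{N^{\,1-\theta^2+o(1)}} .$$

*For fixed $\theta>1$ and large $N$, the cost is zero.*

*Proof.* Here $x^{\ell^2}=N^{-\theta^2+o(1)}$. For the lower bound, use (1) and Thm. 4.1 with $z=x_-$ and arbitrarily small $\xi$. The upper bounds are Thm. 4.2. ∎

**Full replication.** Suppose that every group hosts every type and that failures run until a fixed time $x$. Then the least peak depth achievable w.h.p. with no memory and no evictions is

$$(1+o(1))\sqrt{\log_{1/x}N},$$

and allowing $N^{o(1)}$ bits and evictions does not change it. The lower bound is Thm. 4.1. For the upper bound, apply Thm. 4.2(3) to a Golomb placement with $r=\lceil(1+\delta)\log_{1/x}N\rceil$. By (1), its wipe-out comes after time $x$ w.h.p. Then let $\delta\downarrow0$ and $\theta\downarrow1$.

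### 4.2 Constant Depth without Evictions

No schedule of depth $c$ exists once more than a fraction $1-1/c$ of the groups has failed. One further stack lets a controller approach this limit without evicting anything.

**Theorem 4.4 (One Extra Stack Replaces Reordering).** *Take a linear placement in the logarithmic regime. Fix an integer $c\ge2$ and $0<z<1-1/c$. W.h.p., Sticky($c$) drops no type before time $\min(z,\tau^\star)$. It therefore maintains depth at most $\boxed{c+1}$ with no evictions.*

*Proof outline.* We compare the filling of regular slots with independent Poisson arrivals. Only a bounded number of types in any neighborhood run short of free hosts. A drop then requires one of these types next to a type that is almost wiped out, which is too rare to occur. The full proof is in App. B.4.

## 5. Performance Comparison

Table 1 collects the guarantees. They are asymptotic, and we report no simulations.

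**Table 1.** Guarantees w.h.p. until wipe-out, on linear placements in the logarithmic regime. Here $0<\theta<1$, and $\xi>0$ is arbitrarily small.

| Controller | Peak depth | Bits | Evictions |
|---|---|---|---|
| Tiered lists | $(1+\xi)\sqrt r$ | $0$ | $0$ |
| Recompute | $\theta\sqrt r$ | $0$ | $N^{1-\theta^2+\xi}$ |
| Record | $\theta\sqrt r$ | $N^{1-\theta^2+\xi}$ | $0$ |
| Sticky | $\lfloor1/(1-x)\rfloor+2$ | $O(N\log r)$ | $0$ |

At SPARe's operating depth of two or three, Thm. 4.1 shows that $N^{1-o(1)}$ bits or evictions are unavoidable. At its recommended redundancy, Sticky(2) masks $(1/2-o(1))N$ failures with three stacks, which is asymptotically the whole lifetime of the placement.

At present cluster sizes the gaps are modest. Use SPARe's cyclic order as a fixed list, so that each group occupies each list position once. A group is reached by six types by time $1/2$ with probability at most

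$$\sum_{1\le j_1<\dots<j_5}2^{-(j_1+\dots+j_5)}=\frac{2^{-15}}{\prod_{j=1}^5(1-2^{-j})}.$$

For $N=600$, the depth therefore stays at most five before time $\min(1/2,\tau^\star)$ with probability above $0.93$.

## 6. Related Works

The closest result is the $\sqrt{\log N}$ law of Aspnes, Safra and Yin (2008) for monotone ranged hash functions, which in our terms have $B=M=0$. The order of magnitude of our zero-cost threshold is theirs, and their work also treats other ratios of items to servers. We add the leading constant, a construction within any prescribed linear placement, and the trade-off below the threshold.

Aspnes, Yang and Yin (2006) study memoryless load balancing with unrestricted hosts and obtain constant-factor bounds on load and reassignments. The simulation in Recompute borrows their device of inserting items in a canonical order. Mirrokni et al. (2018) and Chen et al. (2021) give hashing schemes with bounded loads, and the latter send overflow to random non-full bins. Bender et al. (2026) study history independence when balls arrive and depart. Kaplan et al. (2026) redistribute only orphans under adaptive bin deletions, with unrestricted hosts, and obtain load $O(\log\log N)$ with two choices. Alon et al. (2010) prove memory bounds for online allocation without failures.

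Our lower bound combines known techniques. Bogdanov and Mossel (2011) use hypercontractivity to limit agreement between correlated sources. Its entropy form appears in Carlen and Cordero-Erausquin (2009). Decoding a global function after conditioning on a sample follows direct product testing (Impagliazzo et al., 2012).

## 7. Conclusion

For linear placements with logarithmic redundancy and random failures, memory and reordering are interchangeable up to a factor $N^{o(1)}$. Depth $\theta\sqrt r$ with $\theta<1$ requires $N^{1-\theta^2+o(1)}$ of one or the other. Our results do not cover repairs, adaptively chosen failures, or schedules that keep several suppliers per type.

## Impact Statement

This work is theoretical. It may inform simpler recovery protocols for distributed training.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $H_i$ | Hosts of type $i$ |
| $D_s$ | Groups failed by time $s$ |
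| $\tau^\star$, $x_\pm$ | First wipe-out time and its bounds in (1) |
| $\ell$ | Depth limit |
| $\mathbb H$, $\mathrm{KL}$ | Entropy and relative entropy, in nats |

Other symbols are local to each proof. Throughout, $N$ is sufficiently large.

## Appendix B. Proofs

### B.1 Two Inequalities

**Lemma B.1.** *Let $W=\sum_kW_k$, where the $W_k\in[0,\omega]$ are functions of independent variables and each variable enters at most $d$ terms. Let $0<s\le1$. If $\mu\ge\mathbb EW$, then*

$$\Pr(W\ge(1+s)\mu)\le e^{-s^2\mu/(3d\omega)}.$$

*If $0\le\mu\le\mathbb EW$, the same bound holds for $\Pr(W\le(1-s)\mu)$.*

*Proof.* Under this dependence condition, Finner's inequality (1992) states that $\mathbb E\prod f_k\le\prod(\mathbb Ef_k^d)^{1/d}$ for nonnegative $f_k$. With convexity it gives, for all real $\lambda$,

$$\ln\mathbb Ee^{\lambda W/(d\omega)}\le\frac1d\sum_k\ln\mathbb Ee^{\lambda W_k/\omega}\le\frac{\mathbb EW}{d\omega}(e^\lambda-1).$$

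The usual Chernoff calculation applies. ∎

**Lemma B.2.** *Let $y\le1/2$ and $\varepsilon\le y^2/12$. Let $R$ be the law of $(X,Y)=(D_\varepsilon,D_y)$ conditioned on a fixed set lying in $X$. Every law $Q$ of $(X,Y)$ satisfies*

$$\tfrac34\mathrm{KL}(Q_X\|R_X)+\tfrac12\mathrm{KL}(Q_Y\|R_Y)\le\mathrm{KL}(Q\|R).$$

*Proof.* The conditioned coordinates are constant. For any other coordinate, with indicators $X_w,Y_w$, write $g=u+s(Y_w-y)$. Then

$$\mathbb E[g\mid X_w]=u+s\,\tfrac{1-y}{1-\varepsilon}(X_w-\varepsilon).$$

The absolute central moments of $X_w$ of orders $2,3,4$ are at most $\varepsilon$. Using $4|us^3|\le2u^2s^2+2s^4$, we get

$$\mathbb E\big[\mathbb E[g\mid X_w]^4\big]\le u^4+8\varepsilon u^2s^2+3\varepsilon s^4\le\big(u^2+y(1-y)s^2\big)^2=\|g\|_2^4 .$$

This $2\to4$ bound tensorizes by Minkowski's inequality. Hölder's inequality then gives $\mathbb E_R[f(X)g(Y)]\le\|f\|_{4/3}\|g\|_2$.

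We may assume $Q\ll R$. Take $f=(dQ_X/dR_X)^{3/4}$ and $g=(dQ_Y/dR_Y)^{1/2}$, for which both norms equal $1$. The claim follows from $\mathrm{KL}(Q\|R)\ge\mathbb E_Q\ln(fg)-\ln\mathbb E_R[fg]$. ∎

### B.2 Proof of Theorem 4.1

Suppose that the controller succeeds with probability at least $e^{-K}$, and fix a seed for which this holds. Set

$$L=\ln N,\qquad t=\ell+1,\qquad y=L^{-6},\qquad\varepsilon=L^{-13},$$

$$\Delta=\ell L^3\varepsilon^{-t},\qquad d=t(\Delta+t),\qquad K_j=4KL^{8j}.$$

Since $t=O(\sqrt L)$, the quantities $\varepsilon^{-t}$, $d$ and $K_t/K$ are all $N^{o(1)}$. Call an event *negligible* if its probability is at most $\exp(-KN^{\xi/2})$. This is far smaller than $e^{-K_t}$.

**Step 1: Fixing the memory.** Let $(X,Y,Z)=(D_\varepsilon,D_y,D_z)$. Some triple of memory strings at these three times occurs together with success with probability at least $e^{-K}2^{-3K}\ge e^{-K_0}$. Fixing this triple gives three functions $a(X)$, $a'(Y)$ and $a''(Z)$, each assigning a group to every type.

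Let $G_0$ be the event that all three are schedules of depth at most $\ell$ and that at most $K$ types satisfy

$$(a_i\notin Y\text{ and }a'_i\ne a_i)\quad\text{or}\quad(a_i\notin Z\text{ and }a''_i\ne a_i).\tag{2}$$

On a run with the chosen strings, any type satisfying (2) was evicted. Hence $\Pr(G_0)\ge e^{-K_0}$.

**Step 2: Extracting lists.** We construct deterministic lists $(w_{i0},\dots,w_{i,t-1})$ of distinct groups, with prefixes $P_{ij}=\{w_{i0},\dots,w_{i,j-1}\}$. Call $(i,j)$ an *error* if $P_{ij}\subseteq X$ and $a_i(X)\ne w_{ij}$. Errors depend on $X$ alone.

We also construct events $G_0\supseteq\dots\supseteq G_t$ such that, for each $0\le j<t$:

- $\Pr(G_{j+1})\ge e^{-K_{j+1}}$;
- each group equals $w_{ij}$ for at most $\Delta+t$ types $i$;
- on $G_{j+1}$ there are at most $3L^{-3}\varepsilon^jN$ errors at position $j$.

Suppose that $G_j$ and the positions before $j$ are given. Let $A=A(X)=\{i:P_{ij}\subseteq X\}$ and $\alpha=\varepsilon^j$.

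*Discarding rare events.* Each group lies in at most $d$ prefixes. By Lemma B.1, the event $\big||A|-\alpha N\big|>y\alpha N$ is negligible.

Now fix $X$ for which $a$ is a schedule of depth at most $\ell$ and $|A|\le2\alpha N$. The number of $i\in A$ with $a_i\in Y$ has conditional mean at most $2y\alpha N$, and each group affects at most $\ell$ terms. So it exceeds $4y\alpha N$ with negligible probability.

Remove these two events from $G_j$ to obtain $G$, with $\Pr(G)\ge e^{-2K_j}$. Since $K\le y\alpha N$, condition (2) shows that

$$\text{on }G,\quad a_i\ne a'_i\text{ for at most a fraction }6y\text{ of }A.\tag{3}$$

*Sampling.* Let $k=\lceil K_j/y\rceil$. Define a law $Q$ by drawing the failures conditioned on $G$, and then drawing $S=(i_1,\dots,i_k)$ independently and uniformly from $A$. Define a reference law

$$R(X,Y,S)=\frac{\Pr(X,Y)\,\mathbf 1\{S\in A^k\}}{\mathbb E|A|^k}.$$

Given $S$, the law $R$ has the form required by Lemma B.2.

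We have $\alpha^k\ge\exp(-KN^{o(1)})$, which exceeds any negligible probability. Hence $\mathbb E|A|^k\le2((1+y)\alpha N)^k$. As laws of $(X,Y,S)$, therefore,

$$\ln\frac{dQ}{dR}\le2K_j+\ln2+k\ln\frac{1+y}{1-y}\le6yk.\tag{4}$$

*Bounding the entropy.* All entropies below are under $Q$. Put $a_S=(a_{i_1},\dots,a_{i_k})$ and $h=\mathbb H(a_S\mid S)$. By (3) and Fano's inequality for each coordinate,

$$\mathbb H(a_S\mid Y,S)\le7ykL .$$

Apply Lemma B.2 to $Q(\cdot\mid S,a_S)$ and $R(\cdot\mid S)$, and average over $(S,a_S)$. Since $a_S$ is a function of $(X,S)$, the chain rule and (4) bound the averaged joint divergence by $6yk+h$. Each averaged marginal divergence is at least the corresponding mutual information with $a_S$ given $S$. This is $h$ for $X$ and at least $h-7ykL$ for $Y$. Thus

$$\tfrac34h+\tfrac12(h-7ykL)\le6yk+h,$$

which gives $h\le15ykL=15kL^{-5}$.

*Decoding.* By the chain rule, some index $v$ satisfies $\mathbb H(a_{i_v}\mid i_v,U)\le15L^{-5}$. Here $U$ consists of the other $k-1$ sampled types and the values $a_{i_1},\dots,a_{i_{v-1}}$.

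Let $\sigma_U(i)$ be the most likely value of $a_{i_v}$ given $U$ and $i_v=i$, chosen arbitrarily if this condition has probability zero. This guess is wrong with probability at most $15L^{-5}$, because $1-\max p\le\mathbb H(p)$ for every distribution $p$.

Given $(X,U)$, the type $i_v$ is uniform on $A$. By Markov's inequality, with $Q$-probability at least $1/2$, the map $\sigma_U$ disagrees with $a$ on at most a fraction $L^{-3}$ of $A$. The variable $U$ takes at most $N^{2k}$ values. So one fixed map $\sigma$ has this property with $Q$-probability at least $N^{-2k}/2$. Let $G_{j+1}$ be the part of $G$ where it does. Then

$$\Pr(G_{j+1})\ge\exp(-2K_j-2kL-1)\ge e^{-K_{j+1}}.$$

*Cleaning.* Set $w_{ij}=\sigma(i)$, unless $\sigma(i)\in P_{ij}$ or $\sigma(i)$ has more than $\Delta$ preimages. In those two cases, use the first of $i+1,\dots,i+t\pmod N$ outside $P_{ij}$. Each group is now used at most $\Delta+t$ times.

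On $G_{j+1}$, the first case creates no new error, because $a_i\notin X$. The second creates at most $\ell N/\Delta=L^{-3}\varepsilon^tN$, because $a$ has depth at most $\ell$. The total is at most $3L^{-3}\alpha N$, which completes the induction.

**Step 3: The lists force evictions.** For each group $w$, divide the pairs $(i,j)$ with $w_{ij}=w$ into *bundles* of size $t$, discarding at most $t-1$ pairs. There are $tN$ pairs in all, so the number of bundles is $n\ge N/t$. The types within a bundle are distinct.

For a bundle $b$ at $w$, let $F_b$ be the union of its prefixes. Then $w\notin F_b$ and $|F_b|\le t^2$. Put

$$E_b=\{F_b\subseteq Z,\ w\notin Z\},\qquad p_b=\Pr(E_b)=z^{|F_b|}(1-z),$$

and define

$$V=\sum_b\ \sum_{(i,j)\in b}\frac{\mathbf 1\{E_b,\ F_b\cap X=P_{ij},\ a''_i\ne w_{ij}\}}{p_b\,(\varepsilon/z)^j}.$$

Every weight is at most $\omega=z^{-t^2}\varepsilon^{-t}/(1-z)=x^{-\ell^2}N^{o(1)}$. Each group belongs to $F_b\cup\{w\}$ for at most $dt$ bundles, and so for at most $dt^2$ terms. In the three uses of Lemma B.1 below, $\mu\ge N^{1-o(1)}$. The exceptional probabilities are therefore at most $\exp(-N^{1-o(1)}x^{\ell^2})$, which is negligible.

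*Lower bound on $V$.* Outside a negligible event, $\sum_b\mathbf 1\{E_b\}/p_b\ge n/2$. Condition on such a $Z$ for which $a''$ has depth at most $\ell$. Every bundle has $\ell+1$ types, so it contains a pair with $a''_i\ne w_{ij}$.

Given $Z$, its members lie in $X$ independently with probability $\varepsilon/z$. On $E_b$, therefore,

$$\Pr(F_b\cap X=P_{ij}\mid Z)\ge(\varepsilon/z)^j(1-\varepsilon/z)^{t^2}\ge\tfrac12(\varepsilon/z)^j .$$

Hence $\mathbb E[V\mid Z]\ge n/4$. By Lemma B.1, $V\ge N/(8t)$ on $G_t$, outside a negligible event.

*Upper bound on $V$.* Consider a nonzero term. If $a_i=w_{ij}$, then type $i$ satisfies (2), and each type has at most one such term. On $G_t$ these terms total at most $K\omega=N^{1-\xi+o(1)}$.

Otherwise $(i,j)$ is an error. Let $V'$ be the sum of the terms belonging to errors, with the condition on $a''_i$ removed. Condition on an $X$ satisfying the error bounds of Step 2. If $F_b\cap X=P_{ij}$, then

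$$\Pr(E_b\mid X)\le z^{|F_b|-j}\,\frac{1-z}{1-\varepsilon}\le2p_bz^{-j}.$$

So each error at position $j$ contributes at most $2\varepsilon^{-j}$ to $\mathbb E[V'\mid X]$, and $\mathbb E[V'\mid X]\le6tL^{-3}N$. By Lemma B.1, $V'\le12tL^{-3}N$ outside a negligible event.

Since $\Pr(G_t)\ge e^{-K_t}$, some outcome in $G_t$ avoids all three negligible events. For that outcome,

$$\frac N{8t}\le V\le N^{1-\xi+o(1)}+12tL^{-3}N .$$

This is impossible because $t^2=O(L)$. ∎

### B.3 Proof of Theorem 4.2

Fix $0<\beta<1/10$ and put $t=\lfloor(1-5\beta)\ell\rfloor$.

**Lemma B.3.** *There are tiered lists in which each group lies in at most $(1-2\beta)\ell$ fronts, and for which the expected number of types flagged by time $x_+$ is at most $N^{1-(1-6\beta)\theta^2+o(1)}$.*

*Proof.* Put each group in the reserve independently with probability $\beta$. The number of reserve hosts of a type falls outside $[\beta r/2,2\beta r]$ with probability at most $2e^{-\beta r/8}$. Each such event shares variables with fewer than $r^2$ others. By the Lovász local lemma, some reserve avoids all these events.

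Let each type spread $t$ units evenly over its ordinary hosts. No host gets more than one unit from one type, and no group gets more than $t/(1-2\beta)\le(1-3\beta)\ell$ in total. By integrality of flows, we can choose $t$ distinct ordinary hosts per type, using each group at most $\lceil(1-3\beta)\ell\rceil\le(1-2\beta)\ell$ times. These are the fronts.

By linearity, the sets $H_i\setminus\{w\}$ for the types hosted by $w$ are disjoint. So these types reach $w$ independently. To reach a reserve group, a type must lose at least $t$ hosts. A reserve group is therefore crowded with probability at most

$$(rx_+^t)^{(1-\beta)\ell}\le N^{-(1-6\beta)\theta^2+o(1)}.$$

An ordinary group is crowded only if more than $\beta\ell$ types reach it after losing all their reserve hosts. This has probability at most $(rx_+^{\beta r/2})^{\beta\ell}$, which is smaller than any fixed power of $1/N$. Each crowded group flags at most $r$ types. ∎

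Call a group *durable* if it survives past $x_+$. Call a type *poor* if it has fewer than $\gamma r$ durable hosts. Since $r=\Theta(\log N)$, we can fix $\gamma>0$ so small that

$$\binom r{\lfloor\gamma r\rfloor}x_+^{\,r-\lfloor\gamma r\rfloor}\le N^{-2/3}.$$

Two types that share a host are then both poor with probability at most $N^{-4/3}/x_+$. There are at most $Nr^2$ such pairs, so w.h.p.

$$\text{each group hosts at most one poor type.}\tag{5}$$

**Lemma B.4.** *Fix failure times satisfying (5). Consider an adaptive sequence of pool placements made by time $x_+$, in which a type is placed again only after its current host fails. If $C$ is a large enough constant, then with probability at least $1-N^{-2}$ no group receives more than $C+1$ types.*

*Proof.* Call a placement *wide* if at least $\gamma r/2$ durable hosts are available to it. Fix $i$, and consider the wide placements of types $j\ne i$ whose host sets meet $H_i$. Let $J$ count those that land in $H_i$, and let $J'$ count those that land on a durable host. Each type lands on a durable host at most once, so $J'\le r^2$.

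Put $s=8/(\gamma r)$. A wide placement with $n$ available hosts lands in $H_i$ with probability at most $1/n$, and on a durable host with probability at least $\gamma r/(2n)$. So it multiplies $e^{J-sJ'}$ by a factor with conditional mean at most

$$1+\frac{(e-1)-(1-e^{-s})\gamma r/2}{n}\le1 .$$

Thus $e^{J-sJ'}$ is a supermartingale. With probability at least $1-N^{-3}$,

$$J\le8r/\gamma+3\ln N\le C_0r$$

for a constant $C_0$. Assume this for every $i$, and take $C\ge2(C_0+2)/\gamma$.

Suppose that some placement of a non-poor type is not wide. Take the first one, and let its type be $i$. Earlier placements in $H_i$ consist of at most $C_0r$ wide placements of other types, at most $r$ of poor types, and at most $r$ of $i$ itself. So at most $\gamma r/2$ hosts of $i$ are full. At least $\gamma r/2$ durable hosts are then available, a contradiction.

Hence only poor types are ever sent to full groups, and (5) finishes the proof. ∎

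Choose $\beta$ with $6\beta\theta^2<\xi/2$. If $\theta>1$, also require $(1-6\beta)\theta^2>1$. By (1), Lemma B.3 and Markov's inequality, w.h.p. at most $N^{1-\theta^2+\xi/2}$ types are flagged before wipe-out. If $\theta>1$, w.h.p. none is, which proves part 3.

**Record.** A type that joins the pool has reached a crowded group, so it is flagged. Storing it and its supplier takes $O(\log N)$ bits. By Lemma B.4, the depth is at most $(1-\beta)\ell+C+1\le\ell$. This proves part 2.

**Recompute.** Given the failure times, apply Lemma B.4 to the simulation in each of the at most $N$ states before wipe-out. A union bound again gives depth at most $\ell$ w.h.p.

To count evictions, compare the simulations for failed sets $D\subseteq D'$, giving failed groups capacity zero. We claim that before every turn, each group has no more free capacity under $D'$ than under $D$. This holds initially. Suppose that the current type takes a free slot at $w$ under $D$. All its earlier choices are also unavailable under $D'$. So under $D'$ it either takes $w$ or finds no free capacity there, and the inequality persists. If it takes no free slot under $D$, it takes none under $D'$.

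As failures accumulate, the simulated host of a type therefore only advances in its random order, until no host is available. After that it only advances through its live hosts. Counting the moment it is flagged, a flagged type is evicted at most $2r$ times. Unflagged types are never evicted. This proves part 1. ∎

### B.4 Proof of Theorem 4.4

Change time to $u=-\ln(1-s)$, so that each live group fails at rate one. Put $T=-\ln(1-z)$. Since $e^T<c$, we can fix $\delta\in(0,1)$ with $(1+\delta)(e^T-1)<c-1$. Define $\Lambda$ and $f$ on $[0,T]$ by

$$\mathbb E\min\{\mathrm{Poi}(\Lambda(u)),c-1\}=(1+\delta)(e^u-1),\qquad f(u)=e^{-u}\Pr\big(\mathrm{Poi}(\Lambda(u))\le c-2\big).$$

The function $f$ is continuous, decreasing and positive. Differentiating the first equation gives $\lambda:=\Lambda'=(1+\delta)/f$.

A group is *open* if it is live and has a free regular slot. Groups never reopen. A type is *starved* from the first time $u$ at which it has at most $r/\lambda(u)+c+1$ open hosts.

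Within one failure, at most $c+1$ groups close before a given orphan's turn. So an unstarved orphan takes a regular slot, and chooses any given host with probability at most $\lambda(u)/r$.

Divide $[0,T]$ into a constant number $J$ of intervals such that, in an interval with right endpoint $u_1$,

$$f(u)/(1+\delta)\le(1-\delta/3)f(u_1).$$

For a constant integer $m$, let $\sigma$ be the first time at which some $H_i$ meets the host sets of at least $mJ$ starved types.

**Claim.** *There is $\kappa>0$, independent of $m$, with the following property for large $N$. Let $I$ be a set of $q\le m$ types, where $q\ge1$, and fix one interval. Let $Q$ be empty or equal to $H_i$ for some $i\notin I$. Given the failure times in $Q$, the probability that all types of $I$ become starved in that interval, no later than $\sigma$, is at most $e^{-\kappa qr}$.*

*Proof.* Let $W=\bigcup_{j\in I}H_j\setminus Q$. By linearity, $|W|=qr-O(1)$. Here and below, $O(1)$ may depend on $m$. Define

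$$g(u,n)=e^{-(u_1-u)}\Pr\big(n+\mathrm{Poi}(\Lambda(u_1)-\Lambda(u))\le c-1\big),\qquad\Phi(u)=\sum_{w\in W\text{ live}}g(u,n_w),$$

where $n_w$ is the number of occupied regular slots of $w$.

We have $\Phi(0)=|W|f(u_1)$, and $\Phi$ never exceeds the number of open groups in $W$. On the event in the claim, that number is at most $(1-\delta/3)qrf(u_1)+O(1)$ at time $\sigma\wedge u_1$. Hence

$$\Phi(0)-\Phi(\sigma\wedge u_1)\ge\delta f(T)qr/3-O(1).\tag{6}$$

Between failures, $\Phi$ grows at rate

$$\rho(u)=\sum_{w\in W\text{ live}}\Big[g(u,n_w)+\lambda(u)\big(g(u,n_w)-g(u,n_w+1)\big)\Big]\le(1+\lambda(T))qr .$$

At a failure, $\Phi$ falls by at most $c+2$. Let $\Xi$ be the sum of these falls, stopped at $\sigma\wedge u_1$. Its compensator has three parts.

- *Failures in $W$, and unstarved orphans of groups outside $Q$.* A live $w\in W$ fails at rate one. Each of its $r$ types is orphaned from outside $Q$ at rate at most one and, if unstarved, chooses $w$ with probability at most $\lambda/r$. By linearity, two orphans of one failure cannot choose the same host. The total rate of fall is at most $\rho$.
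- *Starved orphans of groups outside $Q$.* Before $\sigma$, at most $qmJ$ starved types have a host in $W$. They contribute $O(1)$.
- *Failures in $Q$.* There are at most $r$ of these, at known times, each with at most $c+1$ orphans. An unstarved orphan outside $I$ lands in $W$ with probability at most $q\lambda(T)/r$. The remaining $O(1)$ types that meet $W$ each have at most one host in $Q$. The contribution is again $O(1)$.

The compensator is thus at most $\int_0^{\sigma\wedge u_1}\rho\,du+O(1)$. By (6), the compensated martingale of $\Xi$ reaches $\delta f(T)qr/4$. Its jumps are at most $c+2$ in absolute value, and its predictable variation is at most $(c+2)\big(T(1+\lambda(T))qr+O(1)\big)$.

We use Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1). A martingale that starts at zero, with jumps bounded by $b$ and predictable variation at most $v$, reaches $h>0$ with probability at most $\exp(-h^2/(2v+2bh))$. This gives the claim. ∎

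Choose $m$ with $\kappa mr\ge2\ln N$. If $\sigma\le T$, then some $H_i$ meets $m$ types that became starved in the same interval, no later than $\sigma$. The claim with $Q=\varnothing$ gives

$$\Pr(\sigma\le T)\le NJr^{2m}N^{-2}=o(1).$$

Now suppose that $\sigma>T$, that (1) holds, and that type $i$ is dropped before time $T$ and before wipe-out. Then $i$ has a live host, and the emergency slot of each live host holds a starved type other than $i$. These types are distinct by linearity. So $i$ has fewer than $mJ$ live hosts, and some type $j\ne i$ that meets $H_i$ is starved.

In particular, fewer than $mJ$ hosts of $i$ survive past the original time $x_+$. This event depends only on the failure times in $H_i$, and it has probability at most

$$r^{mJ}x_+^{\,r-mJ}=N^{-1+o(1)}.$$

Given those failure times, the claim with $Q=H_i$ and $I=\{j\}$ shows that $j$ is starved by time $\sigma\wedge T$ with probability at most $Je^{-\kappa r}=N^{-\Omega(1)}$. Summing over the at most $Nr^2$ pairs $(i,j)$ gives $o(1)$. ∎
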